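# The Price of Non-Crossing Evacuation in Dynamic Path Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-sink location problem in dynamic path networks, all supply of a vertex is sent to one sink. The known algorithms for this problem search only over plans whose evacuation paths do not cross. We show that this restriction can increase the optimal cost. In the continuous model, we determine the worst ratio exactly for every $k\ge2$ and every $\ell_p$ norm of the arrival times. With uniform capacity, the ratios for the minisum and minimax problems are $6/5$ and $4/3$ if the two directions of an edge share its capacity, and $4/3$ and $3/2$ if each direction has its own. With general capacities, they are $(5+4\sqrt2)/7$ and $(1+\sqrt5)/2$ in both cases. When crossing is allowed and $p$ is a fixed positive integer or $\infty$, the problem is NP-hard already for two sinks and uniform capacity. For the same $p$, it has a fully polynomial approximation scheme for general capacities, provided that each direction has its own capacity.

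## 1 Introduction

A town that builds tsunami shelters along a coastal road must also tell each neighborhood which shelter to use. The obvious method is to draw one boundary between every two consecutive shelters. This paper asks how much evacuation time that method can waste.

The standard model is the *dynamic network* of Ford and Fulkerson [5], in which each vertex has a supply and each edge has a length and a capacity. The *$k$-sink location problem* asks for $k$ sinks that minimize the last arrival time (*minimax*) or the sum of the arrival times (*minisum*), where all supply of a vertex goes to the same sink. For paths with $n$ vertices and uniform capacity, Higashikawa, Golin and Katoh [7] solved the minimax problem in $O(kn)$ time and the minisum problem in $n^{2+o(1)}$ time. Bhattacharya et al. [3] improved the minimax bound to $O(n\log n)$, and obtained $O(n\log^3n)$ for general capacities. Benkoczi et al. [2] and Higashikawa, Katoh, Teruyama and Watase [8] improved the minisum bound, the latter to $n^{1+o(1)}$ for general capacities. The paper [8] also treats supplies that may be split.

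All of these algorithms draw boundaries. In [7, Section 2.1] this is justified by an exchange argument: if two evacuation paths cross, their destinations can be swapped without loss. However, the swap changes the loads of the sinks when the two supplies differ, and the conclusion is false.

For example, take unit capacity and unit speed. Put supplies $1,1,2$, in this order, very close to the left sink, and put the right sink at distance $2$ from them. Every boundary needs time at least $4$. If only the middle vertex goes right, the evacuation ends at a time close to $3$, and no edge is ever used in both directions at once. Large supplies at the two ends force the sinks to be where we put them.

The algorithms above remain correct for non-crossing plans, which later papers study under the name *confluent*. What is open is how far their output can be from the optimum when the only requirement is that supplies are not split. We call the worst ratio the *price of non-crossing*. It depends on whether opposite directions share the capacity of an edge, so we treat both conventions.

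In this paper, we prove that in the continuous model, for every $k\ge2$, the price for the $\ell_p$ norm of the arrival times is exactly as follows, where $q=p+1$.

| Capacities | Minisum | $1\le p<\infty$ | Minimax |
|---|---|---|---|
| uniform, shared by the directions | $6/5$ | $1+(3^q-2^q)^{-1/p}$ | $4/3$ |
| uniform, separate for each direction | $4/3$ | $1+(2^q-1)^{-1/p}$ | $3/2$ |
| general, either convention | $(5+4\sqrt2)/7$ | $\Gamma_p^{-1/p}$ | $(1+\sqrt5)/2$ |

Here
$$\Gamma_p=\min_{0\le\xi\le1}\left\{\xi^q+\frac{1-\xi^{2q}}{(1+\xi)^q}\right\}.\tag{1}$$
Against plans that may split supplies, the price is exactly $2$ for every $p$. For fixed integer $p$ or $p=\infty$, we also prove that allowing crossing makes the problem NP-hard, and we give a fully polynomial approximation scheme for the convention of separate capacities.

The closest earlier work concerns other networks or other models. Kamiyama [10] used Partition to prove hardness of evacuation in general graphs. Golin et al. [6] proved inapproximability of unsplittable and confluent dynamic flows there. Debgupta et al. [4] considered the cost of confluence for static transshipments. Our upper bounds round the single split vertex of a fractional solution, as Potts [11] did for the makespan on two machines, where the constants $3/2$ and $(1+\sqrt5)/2$ also occur. For finite $p$, we must compare whole arrival curves, including travel times and queues, and this is the main work below.

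## 2 Price of non-crossing evacuation

### 2.1 Preliminaries

**Model definition:** Let $P$ be a path with vertices $v_1<\dots<v_n$ on the real line. Vertex $v_i$ has a supply $w_i>0$, regarded as fluid, and edge $e_i=v_iv_{i+1}$ has a capacity $c_i>0$. Flow moves at unit speed and may wait at vertices. In the *separate* convention, flow may enter $e_i$ at rate $c_i$ from each end. In the *shared* convention, the two entering rates sum to at most $c_i$ at every time.

A sink may be located at any point of $P$, and a sink inside an edge subdivides it. As in [7], supply located at a sink arrives at time $0$. We assume $2\le k<n$.

**Plans and dividers:** A *plan* consists of $k$ sinks, an assignment of each vertex to one sink, and a schedule that delivers all supply in finite time along the corresponding subpaths. Stopping a unit at the first sink it meets never hurts, so we assume that each vertex uses the nearest sink on its left or on its right.

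The part of $P$ strictly between two consecutive sinks is a *section*. A plan is *non-crossing* if the vertices sent left form a prefix of every section. *Divider $m$* is the choice in which this prefix has $m$ vertices. The two conventions agree on non-crossing plans.

**Problem definition:** The *curve* $R(t)$ of a plan is the amount of supply that has not arrived by time $t$. For $1\le p<\infty$, let $q=p+1$ and
$$J(R)=\int_0^\infty R(t)\,d(t^p),\qquad I(x,y)=\int_x^y t^p\,dt .$$
The *$p$-cost* $J(R)^{1/p}$ is the $\ell_p$ norm of the arrival times. Its limit as $p\to\infty$ is the last arrival time, which we call the $\infty$-cost. Thus $p=1$ is the minisum problem and $p=\infty$ is the minimax problem.

Write $x_+=\max\{x,0\}$. Supply arriving at rate one during $[x,y]$ has the curve $(y-\max\{t,x\})_+$, on which $J$ takes the value $I(x,y)$.

Let $\mathsf{OPT}_p$ and $\mathsf{NC}_p$ be the infima of the $p$-cost over all plans and over non-crossing plans. For fixed $k$, the price of non-crossing is the supremum of $\mathsf{NC}_p/\mathsf{OPT}_p$ over all networks.

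**Reduction to one section:** For upper bounds, we fix a plan and keep its sinks. The value $J$ is additive over the sections and the two ends of $P$, and vertices at the ends have no choice. It therefore suffices to find a good divider in each section. Bounds for finite $p$ pass to the limit $p=\infty$, because one of the finitely many choices of dividers recurs for arbitrarily large $p$.

For lower bounds, it also suffices to give one section. Put a vertex of supply $\Omega$ at each of its two sinks, and append $k-2$ more such vertices. The cost of leaving one of them without a sink tends to infinity with $\Omega$, so a large $\Omega$ forces the location.

### 2.2 Known properties of evacuation to one sink

Fix a section and renumber its vertices $1,\dots,N$. Let $W(i,j)=w_i+\dots+w_j$. Let $d_j$ and $C_j$ be the distance and the minimum capacity between vertex $j$ and the left sink. Define $d'_j$ and $C'_j$ in the same way for the right sink, and put
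$$f_j(t)=C_j(t-d_j)_+,\qquad g_j(t)=C'_j(t-d'_j)_+ .$$
For $i\le j$, the functions $f_i-f_j$ and $g_j-g_i$ are nonnegative and nondecreasing.

**Claim 1.** *(i) In any schedule, at most $f_i(t)$ of the supply of vertices $i,\dots,N$ reaches the left sink by time $t$.*

*(ii) If a set $U$ of vertices is sent left with no competing traffic, some schedule has the curve $\max_i\,(w(U\cap[i,N])-f_i(t))_+$.*

*The symmetric statements hold for the right sink.*

Part (i) holds because this supply must pass an edge of capacity $C_i$ within a time window of length $(t-d_i)_+$. Part (ii) restates formulas (2) and (3) of [8]: the first $z$ units arrive by time $\max\{d_i+(z-z_i)/C_i\mid i\in U,\ z_i<z\}$, where $z_i=w(U\cap[1,i-1])$. Vertices outside $U$ are suppressed by merging their incident edges. By (i), the curve in (ii) is optimal at every time.

### 2.3 Key properties of evacuation between two sinks

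From now on, $R$ is the curve of a plan restricted to the section. By Claim 1(i), even a plan that splits supplies satisfies
$$R\ge W(i,j)-f_i-g_j\qquad(i\le j).\tag{2}$$
Define
$$\hat H_m=\max_{i\le m}\,(W(i,m)-f_i),\qquad \hat K_m=\max_{j\ge m}\,(W(m,j)-g_j).$$
Let $H_m$ and $K_m$ be their positive parts, with $H_0=K_{N+1}=0$. Divider $m$ has the curve $H_m+K_{m+1}$.

Let $T_m$ and $T'_m$ be the first times at which $H_m$ and $K_m$ vanish, and put
$$s_m=\max\{d_m,T_{m-1}\},\qquad s'_m=\max\{d'_m,T'_{m+1}\}.$$
In a non-crossing plan, the supply of $m$ arrives during $[s_m,T_m]$ if it goes left, and during $[s'_m,T'_m]$ if it goes right. We call $m$ a *pivot* if these intervals overlap, that is, if $s'_m<T_m$ and $s_m<T'_m$. For a pivot $m$, we write
$$b=w_m,\quad A=H_{m-1},\quad B=K_{m+1},\quad X=(b-\hat H_m)_+,\quad Y=(b-\hat K_m)_+ .$$

We prove four lemmas. The first two reduce the problem to a pivot. The other two will be used to remove travel times.

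**Lemma 1.** *If there is no pivot, some divider has a curve that is at most $R$ at all times, for every plan, even one that splits supplies.*

**Lemma 2.** *Let $m$ be a pivot. Then $X(t)>0$ exactly for $t>s_m$, and $Y(t)>0$ exactly for $t>s'_m$. The time $\theta$ with $X(\theta)+Y(\theta)=b$ exceeds both $s_m$ and $s'_m$. Moreover:*

*(i) $H_m=A+(b-X)_+$ and $K_m=B+(b-Y)_+$.*

*(ii) Every plan, even one that splits supplies, satisfies $R\ge S:=A+B+(b-X-Y)_+$.*

*(iii) A plan that sends all of $m$ left satisfies $R\ge B+(b-f_m)_+$.*

**Lemma 3.** *For $r\ge0$ and $M>0$, let $F(x)=I(r,r+xM)/I(r,r+M)$. On $[0,1)$ we have $F(x)=x^q+(1-x)\psi(x)$, where $\psi$ is nonnegative and nondecreasing.*

**Lemma 4.** *Let $Z$ be $X$ or $Y$, and define $\sigma>0$ by $J((b-Z)_+)=b^q/(q\sigma^p)$. Then $Z(b/\sigma)\ge b$, and for every $T\ge0$,*
$$\int_0^T\min\{Z(t),b\}\,d(t^p)\le\int_0^T\sigma t\,d(t^p).$$

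**Proof of Lemma 1:** Let $m$ be the largest index with $T_m\le s'_m$, or $0$ if there is none. If $m<N$, then $T'_{m+1}\le s_{m+1}$, since $m+1$ is not a pivot.

Fix $t$. If $H_m(t)$ and $K_{m+1}(t)$ are both positive, their sum is a right-hand side of (2). If only $H_m(t)$ is positive, then $T'_{m+1}\le t<T_m\le s'_m$. Hence $t<d'_m$ and $g_m(t)=0$, and (2) with $j=m$ gives $R(t)\ge H_m(t)$. The case where only $K_{m+1}(t)$ is positive is symmetric. ∎

**Proof of Lemma 2:** We have $b-\hat H_m=\min\{f_m,-\hat H_{m-1}\}$, omitting the second term if $m=1$. Therefore $b-\hat H_m=X-A$. The function $A$ vanishes from $s_m$ on, while $X$ vanishes up to $s_m$ and then increases strictly, with $X(T_m)=b$. The same holds on the right, and (i) follows.

At time $\max\{s_m,s'_m\}$, one of $X,Y$ is zero, and the other is less than $b$ because $m$ is a pivot. So $\theta$ is later than this time. For $t\le\theta$ we have $S=\hat H_m+\hat K_m-b$, which is a right-hand side of (2). For $t\ge\theta$ we have $S=0$. This proves (ii).

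For (iii), we have $R\ge B$ by (ii). If $B(t)=0$, Claim 1(i) gives $R(t)\ge b-f_m(t)$. If $B(t)>0$, then (2) with $i=m$ gives $R(t)\ge B(t)+b-f_m(t)$. ∎

**Proof of Lemma 3:** Let $\delta(x)=qx^p-F'(x)$, which has integral zero on $[0,1]$. Then $\psi(x)$ is the mean of $\delta$ on $[x,1]$.

The ratio $F'(x)/(qx^p)$ is proportional to $(M+r/x)^p$, so it is nonincreasing. Hence there is an $x_0$ with $\delta\le0$ before $x_0$ and $\delta\ge0$ after it. This gives $\psi\ge0$. After $x_0$, the function $\delta=qx^p\,(1-F'/(qx^p))$ is a product of nonnegative nondecreasing factors. Thus $\delta(x)\le\psi(x)$ on both sides of $x_0$, and $\psi'=(\psi-\delta)/(1-x)\ge0$. ∎

**Proof of Lemma 4:** The function $Z$ is the positive part of a minimum of functions $C(t-d)_+-w$ with $C,d,w\ge0$. Hence $Z(t)/t$ is nondecreasing. So the difference $\min\{Z(t),b\}-\min\{\sigma t,b\}$ is first nonpositive and then nonnegative.

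Since $J((b-\sigma t)_+)=b^q/(q\sigma^p)$, this difference has integral zero against $d(t^p)$. Its integral over $[0,T]$ is therefore nonpositive, which gives the inequality. If $Z(b/\sigma)<b$, the difference would be negative on $(0,b/\sigma]$ and nowhere positive, a contradiction. ∎

### 2.4 Uniform capacity

Scale supplies and capacities so that the capacity is $1$. Let $h=1$ in the separate convention and $h=2$ in the shared convention, and put
$$\kappa=\big((h+1)^q-h^q\big)^{1/p}.$$
Then $\kappa\ge h+1$, and $\kappa\to h+1$ as $p\to\infty$. We use this limit as the value of $\kappa$ for $p=\infty$.

**Curve of the better divider:** Let $p$ be finite. By Lemma 1, we may assume that there is a pivot $m$. Write $s=s_m$ and $s'=s'_m$. Since all capacities are one, $X=(t-s)_+$, $Y=(t-s')_+$ and $b=(\theta-s)+(\theta-s')$. Put
$$r=\min\{d_m,d'_m\},\quad u=\max\{s,s'\},\quad \mu=\theta-u,\quad \Lambda_e(t)=(e-|t-\theta|)_+ .$$
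By Lemma 2(i), dividers $m$ and $m-1$ have the curves $S+\Lambda_{\theta-s'}$ and $S+\Lambda_{\theta-s}$. One of these is $S+\Lambda_\mu$. For $0\le e\le\mu$,
$$J(\Lambda_e)=I(\theta,\theta+e)-I(\theta-e,\theta).\tag{3}$$

If $s>d_m$, then $A$ has slope $-1$ on $[d_m,s]$. So in all cases $A\ge(s-\max\{t,d_m\})_+$, and similarly for $B$. Also,
$$(b-X-Y)_+=(\theta-\max\{t,s\})_++(\theta-\max\{t,s'\})_+ .$$
It follows that
$$J(S)\ge I(d_m,\theta)+I(d'_m,\theta)\ge I(r,\theta)+I(u,\theta).\tag{4}$$

**Curve of an arbitrary plan:** We claim that
$$R(t)\ge\theta+\mu-\frac{u-r}{h}-t\qquad(t\ge u).\tag{5}$$
By symmetry, assume that $m$ goes left. Note that $b\ge2\mu$ and $\theta+\mu=u+2\mu$. For $h=1$, Claim 1(i) gives $R(t)\ge b+r-t$, which implies (5).

For $h=2$, let $y$ be the total supply of the vertices before $m$ that go right. These $y$ units and the $b$ units of $m$ all use the edge immediately left of $m$. Each needs time at least $r$ after entering it. As the capacity is shared,
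$$R(t)\ge b+y+r-t .$$
Applying Claim 1(i) to those of $1,\dots,m$ that go left gives
$$R(t)\ge\hat H_m(t)-y=b-y+s-t .$$
Average these two inequalities. Since $b\ge2\mu$ and $b+s=2\theta-s'\ge u+2\mu$, we obtain (5).

Now let $a=\min\{\mu,(u-r)/h\}$. Then
$$R\ge S+\Lambda_{\mu-a}.\tag{6}$$
Indeed, where $\Lambda_{\mu-a}(t)>0$ we have $t\ge u$ and $a=(u-r)/h$, and the right side equals $\theta+\mu-a-t$. So (5) applies there, and Lemma 2(ii) applies elsewhere.

**Comparison:** If $a=0$, the divider is at least as good as the plan. Otherwise, let $M=\theta+\mu-r$ and $\lambda=a/M$. Since $M=(u-r)+2\mu$, we have $0<\lambda\le1/(h+2)$. By (3), (4) and (6),
$$\frac{J(R)}{J(S+\Lambda_\mu)}\ge\frac{J(S)+J(\Lambda_{\mu-a})}{J(S)+J(\Lambda_\mu)}\ge\frac{I(r,r+M-a)+I(u,u+a)}{I(r,r+M)},$$
because the middle fraction is nondecreasing in $J(S)$.

Since $u\ge r+ha$, the last fraction is at least $F(1-\lambda)+F((h+1)\lambda)-F(h\lambda)$, with $F$ as in Lemma 3. The terms of this expression involving $\psi$ are
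$$\lambda\psi(1-\lambda)+(1-(h+1)\lambda)\,\psi((h+1)\lambda)-(1-h\lambda)\,\psi(h\lambda).$$
Their sum is nonnegative, as $\psi$ is nondecreasing and the first two arguments are at least $h\lambda$. The other terms sum to $(1-\lambda)^q+\kappa^p\lambda^q$. This convex function has its minimum $(\kappa/(1+\kappa))^p$ at $\lambda=1/(1+\kappa)$. Hence the price is at most $1+1/\kappa$.

**Tight example:** Let $1\le p\le\infty$ and $M=1+\kappa$. Put the left sink at $0$. Put $h$ vertices of supply $1$ at $\epsilon,\dots,h\epsilon$, and a vertex of supply $M-h$ at $(h+1)\epsilon$. Put the right sink at distance $h$ beyond it. We describe the arrivals in the limit $\epsilon\to0$.

If everything goes left, it arrives at rate one during $[0,M]$. Under a divider $j\le h$, the arrival intervals are $[0,j]$ and $[h,h+M-j]$, which is no better.

Instead, send vertex $h$ right and all others left. If $h=2$, vertex $3$ waits until the supply of vertex $2$ has passed, and vertex $1$ uses the left sink in the meantime. For both values of $h$, the arrival intervals are $[0,\kappa]$ and $[h,h+1]$. For finite $p$, the ratio of the values of $J$ is
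$$\frac{M^q}{\kappa^q+\kappa^p}=(1+1/\kappa)^p.$$
For $p=\infty$, the ratio of the costs is $(h+2)/(h+1)$.

**Theorem 1.** *Let $k\ge2$ and let the capacity be uniform. For $1\le p<\infty$, the price of non-crossing is $1+(2^{p+1}-1)^{-1/p}$ in the separate convention and $1+(3^{p+1}-2^{p+1})^{-1/p}$ in the shared convention. For $p=\infty$, it is $3/2$ and $4/3$, respectively.*

### 2.5 Extension to general capacities

The curves may now have many slopes. We show that the worst case is nevertheless a section with two vertices.

**Reduction to two supplies:** Let $p$ be finite and let $m$ be a pivot. By symmetry, assume that the plan sends $m$ left. If $m=1$, divider $1$ is at least as good as the plan by Lemma 2(iii), so let $m\ge2$.

Scale supplies and capacities so that $C_m=1$. Write $r=d_m$, $f=f_m=(t-r)_+$ and $H=H_m$. Take $\sigma$ from Lemma 4 for $Z=Y$, and put $\gamma=1/(q\sigma^p)$. Lemma 2 gives
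$$R-B\ge H-\min\{Y,b\},\qquad R-B\ge(b-f)_+ .\tag{7}$$

Consider the continuous function $D=H-(b-f)_+$. We have $D(0)>0$. Since $Y(b/\sigma)\ge b>Y(\theta)$, we have $b/\sigma>\theta>s_m$, and so $D(b/\sigma)\le H(b/\sigma)<b$. Hence there is a time $t^*\in(0,b/\sigma)$ with $D(t^*)=\sigma t^*$. Put
$$a=\sigma t^*,\quad \bar b=\max\{b,f(t^*)\},\quad M=a+\bar b,\quad G=(M-f)_+ .$$
Then $0<a<b\le\bar b$ and $H(t^*)\ge a>0$.

The function $\hat H_m+f$ is nonincreasing, because each $f_i-f_m$ with $i\le m$ is nondecreasing. Its value at $t^*$ is $M$. Therefore $H\ge G$ before $t^*$, and $H\le G$ after $t^*$. Let $E=J((H-G)_+)$.

Use the first inequality of (7) and Lemma 4 before $t^*$, and the second inequality after $t^*$. Before $t^*$ we have $G-\sigma t=(\bar b-f)_++(a-\sigma t)_+$. After $t^*$ we have $(b-f)_+=(\bar b-f)_+$. Thus
$$J(R)\ge J(B)+E+J_0,\qquad J_0:=I(r,r+\bar b)+\gamma a^q .\tag{8}$$

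Divider $m$ has the curve $B+H$, so its value of $J$ is at most
$$J(B)+E+J_1,\qquad J_1:=I(r,r+M).\tag{9}$$

Since $A=(H-b)_+$, divider $m-1$ has the curve $B+(H-b)_++(b-Y)_+$. Its value is at most $J(B)+E+I(r,r+M-b)+\gamma b^q$. If $\bar b>b$, then $t^*=r+\bar b\ge r+M-b$, and so
$$I(r+a,r+M-b)\le(\bar b-b)(t^*)^p\le\int_b^{\bar b}(y/\sigma)^p\,dy=\gamma(\bar b^q-b^q).$$
Whether or not $\bar b>b$, the value of divider $m-1$ is therefore at most
$$J(B)+E+J_2,\qquad J_2:=I(r,r+a)+\gamma\bar b^q .\tag{10}$$

**Comparison:** Let $\xi=a/\bar b\in(0,1)$ and $x=a/M=\xi/(1+\xi)$. Eliminating $\gamma$ gives
$$J_0=\xi^qJ_2+\big(F(1-x)-\xi^qF(x)\big)J_1 .$$
By Lemma 3,
$$F(1-x)-\xi^qF(x)=\frac{1-\xi^{2q}}{(1+\xi)^q}+x\,\psi(1-x)-\xi^q(1-x)\,\psi(x)\ge\frac{1-\xi^{2q}}{(1+\xi)^q},$$
since $x\le1-x$ and $\xi^q(1-x)\le\xi(1-x)=x$. Hence $J_0\ge\Gamma_p\min\{J_1,J_2\}$. As $\Gamma_p\le1$, (8)–(10) show that the price is at most $\Gamma_p^{-1/p}$.

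For $p=1$, the expression in (1) equals $2(1+\xi)-5+4/(1+\xi)$, so $\Gamma_1=4\sqrt2-5$.

For the limit, let $\varphi=(1+\sqrt5)/2$. The expression in (1) is at least $\varphi^{-q}$ for $\xi\ge1/\varphi$, and at least $(1-\varphi^{-2q})\varphi^{-q}$ for $\xi\le1/\varphi$. At $\xi=1/\varphi$ it is at most $2\varphi^{-q}$. Hence $\Gamma_p^{-1/p}\to\varphi$.

**Tight example:** Let $\xi$ attain the minimum in (1). The expression equals $1$ at both endpoints and decreases near $0$, so $0<\xi<1$. Define $\sigma\le1$ by $\sigma^{-p}=(1+\xi)^q-\xi^q$.

Take a section with supplies $\xi$ and $1$, in this order. Its three edges have length $\epsilon$ and capacities $1$, $1/\epsilon$ and $\sigma$. As $\epsilon\to0$, the values of $qJ$ for the three dividers tend to
$$\sigma^{-p}(1+\xi)^q,\qquad \xi^q+\sigma^{-p},\qquad(1+\xi)^q .$$
The smallest of these is $(1+\xi)^q$.

Alternatively, the two supplies cross the middle edge one after the other in time $O(\epsilon)$, and each continues to the opposite sink. This is feasible in both conventions, and $qJ$ tends to $1+\sigma^{-p}\xi^q=\Gamma_p(1+\xi)^q$.

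For $p=\infty$, take $\xi=\sigma=1/\varphi$. Every divider needs time at least $\varphi$, and the crossing plan needs time $1+O(\epsilon)$.

**Theorem 2.** *Let $k\ge2$ and let the capacities be arbitrary. In either convention, the price of non-crossing is $\Gamma_p^{-1/p}$ for $1\le p<\infty$. It is $(5+4\sqrt2)/7$ for $p=1$ and $(1+\sqrt5)/2$ for $p=\infty$.*

### 2.6 Extension to split supplies

The same lemmas compare the two models of [8]. Suppose that the plan may split supplies and that the section has a pivot. Let $\sigma_X$ and $\sigma_Y$ be given by Lemma 4, and let $T=b/(\sigma_X+\sigma_Y)$. Then
$$J((b-X-Y)_+)\ge\int_0^T\big(b-\min\{X,b\}-\min\{Y,b\}\big)\,d(t^p)\ge\frac{b^q}{q(\sigma_X+\sigma_Y)^p}.$$
The better of dividers $m-1$ and $m$ has the value $J(A+B)+b^q/(q\max\{\sigma_X,\sigma_Y\}^p)$. By Lemma 2(ii), this is at most $2^pJ(R)$. A single vertex joined to two sinks by very short edges of equal capacity shows that the factor is tight.

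**Theorem 3.** *For $k\ge2$ and $1\le p\le\infty$, $\mathsf{NC}_p$ is at most twice the optimal $p$-cost of plans that may split supplies. The factor $2$ is best possible, even for uniform capacity.*

## 3 $k$-sink location problem with crossing paths

In this section, the input is rational, and $p$ is a fixed positive integer or $\infty$.

### 3.1 Hardness for two sinks

We reduce from Partition: given positive integers $a_1,\dots,a_N$ with sum $2Q$, decide whether some subset has sum $Q$. Let $L=3Q+1$, and take a path with unit capacity and supplies
$$2L,\quad 2Q+1,\quad a_1,\ \dots,\ a_N,\quad 2Q+1,\quad 2L .$$
Call the second and the second last vertex *buffers*. All edges have length $\epsilon=2^{-p-2}/L$, or $\epsilon=1/(8L)$ if $p=\infty$.

Suppose that a subset has sum $Q$. Locate the sinks at the two ends, and let each buffer send to the adjacent sink at rate one. Meanwhile, move the subset to the left buffer, and afterwards move its complement to the right buffer. This takes time at most $2Q+2N\epsilon\le2Q+1$, so neither buffer runs empty before time $L$.

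This plan is feasible in both conventions. Its last arrival is at time $L+\epsilon$, and for finite $p$,
$$J=2I(\epsilon,L+\epsilon)\le2I(0,L)+2\epsilon(2L)^p=2I(0,L)+L^{p-1}/2 .$$

Suppose that no subset has sum $Q$. If both ends are sinks, the two outer edges carry integer loads with sum $2L$. A load of exactly $L$ would consist of one buffer and a subset of sum $Q$, so the larger load is at least $L+1$. If some end is not a sink, its supply $2L$ passes through one edge. In either case the last arrival is at time at least $L+1$, and for finite $p$, convexity gives
$$J\ge I(0,L+1)+I(0,L-1)\ge2I(0,L)+L^{p-1}.$$

**Theorem 4.** *For every fixed $p\in\{1,2,\dots\}\cup\{\infty\}$ and in either convention, computing $\mathsf{OPT}_p$ is NP-hard, even for $k=2$ and uniform capacity.*

### 3.2 Dynamic programming for one section

We now assume the separate convention, with general capacities. Leftward and rightward traffic then do not interact. If $U$ is the set sent left, Claim 1 gives the optimal leftward curve
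$$H^U=\max_j\,(y_j-f_j)_+,\qquad y_j=w(U\cap[j,N]).$$
The rightward curve is symmetric.

Rounding partial sums in a dynamic program is standard [9]. The difficulty here is that the envelope $H^U$ depends on all the $y_j$ at once. We replace it by a sum of terms involving consecutive indices only. Let $p$ be finite. For a nonnegative vector $\bar y$, put $\chi_j=(\bar y_j-f_j)_+$ and $\chi_{N+1}=0$, and define
$$\Phi(\bar y)=\sum_{j=1}^NJ\big((\chi_j-\chi_{j+1})_+\big).$$

**Lemma 5.** *(i) If $\bar y\ge y$, then $\Phi(\bar y)\ge J(H^U)$.*

*(ii) There is a vector $y^*\ge y$ with $\Phi(y^*)=J(H^U)$, such that $y^*_j\le w(U)$ for all $j$, and $y^*_j=0$ whenever $y_j=0$.*

*(iii) If $\eta\ge1$ and $y^*\le\bar y\le\eta y^*$, then $\Phi(\bar y)\le(1+N(\eta^q-1))\,J(H^U)$.*

*Proof.* At each time, telescoping gives $\sum_j(\chi_j-\chi_{j+1})_+\ge\max_j\chi_j$. This proves (i). Equality holds if the sequence $\chi_j$ is first nondecreasing and then nonincreasing in $j$.

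The indices with $y_j>0$ form a prefix. For these, define
$$y_j^*=\min_{t\ge0}\,(H^U(t)+f_j(t)),$$
and let $t_j$ attain the minimum. Set the other entries to zero. Then $y_j\le y^*_j\le H^U(0)=w(U)$. For $j$ in the prefix, $y^*_j-f_j\le H^U$, with equality at $t_j$. So the curves $\chi^*_j$ of $y^*$ have the maximum $H^U$.

Take $i<j<l$ in the prefix. At time $t_j$, the function $y^*_j-f_j$ is at least both $y^*_i-f_i$ and $y^*_l-f_l$. Since $f_i-f_j$ and $f_j-f_l$ are nondecreasing, it is at least the first for $t\ge t_j$, and at least the second for $t\le t_j$. Thus $\chi^*_j\ge\min\{\chi^*_i,\chi^*_l\}$ at all times. The sequence is therefore unimodal, also with its trailing zeros, and (ii) follows.

For (iii), we have
$$(\chi_j-\chi_{j+1})_+\le(\chi^*_j-\chi^*_{j+1})_++(\chi_j-\chi^*_j).$$
Moreover, $J(\chi_j)=\int_0^{\bar y_j}(d_j+z/C_j)^p\,dz\le\eta^qJ(\chi^*_j)$ and $J(\chi_j^*)\le J(H^U)$. Summing over $j$ proves (iii). ∎

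**Algorithm:** Let $0<\varepsilon\le1$, let $W$ be the total supply, and let $w_{\min}$ be the smallest supply. Put $\delta=\varepsilon/(2qn^2)$ and $\eta=(1+\delta)^n$, so that $\eta^q\le1+\varepsilon/n$. The *grid* consists of $0$ and the numbers $w_{\min}(1+\delta)^i\le2W$ with $i\ge0$.

For each vertex $j$, the algorithm chooses a direction and grid values $\tilde y_j\le\bar y_j$. It requires
$$\tilde y_j\ge\tilde y_{j+1}+w_j\ \text{ if $j$ goes left},\qquad \tilde y_j\ge\tilde y_{j+1}\ \text{ otherwise},$$
where $\tilde y_{N+1}=0$. It chooses two more grid values symmetrically for the rightward traffic. It minimizes $\Phi(\bar y)$ plus the rightward counterpart of $\Phi$.

Each constraint and each cost term involves at most two consecutive vertices. So this is a shortest path problem in a layered graph of polynomial size. Each weight is the integral of a piecewise polynomial with $O(1)$ pieces, and can be computed exactly in polynomial time.

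**Error:** Every feasible choice has $\bar y\ge y$. By Lemma 5(i), its value is at least the true value of its assignment.

Conversely, take an optimal $U$. Compute $\tilde y$ by rounding up to the grid after every addition, so that $\tilde y\le\eta y$. Let $\bar y_j$ be $\max\{\tilde y_j,y^*_j\}$ rounded up. Then $y^*\le\bar y\le\eta y^*$, and all values are at most $2W$. By Lemma 5(iii), applied on both sides, the algorithm is within a factor $1+\varepsilon$ of the optimum.

For $p=\infty$, use the grid for $q=2$. Minimize the largest of the values $d_j+\tilde y_j/C_j$ with $\tilde y_j>0$ and their rightward counterparts. This is a bottleneck path problem in the same graph, and the error is at most a factor $\eta\le1+\varepsilon$.

### 3.3 Extension to $k$ sinks

It remains to restrict the sinks to polynomially many positions. Extra sinks never hurt, so we allow at most $k$. If several sinks lie inside one edge, we move the outermost two to its endpoints and discard the others, which increases no arrival time.

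Let $c_{\max}$ be the largest capacity and let $t_0=w_{\min}^2/(2c_{\max}W)$. Since $k<n$, some vertex has no sink, and its supply arrives at rate at most $c_{\max}$. Hence
$$\mathsf{OPT}_p\ge w_{\min}^{1/p}\cdot\frac{w_{\min}}{2c_{\max}}\ge t_0W^{1/p}.\tag{11}$$

All vertices are *candidates*. On an edge of length $l$, so are the points at distance $(l/2)(1+\varepsilon)^{-i}$ from either endpoint, for $i=0,1,\dots$ up to the first distance that is at most $\varepsilon t_0$.

Move each sink inside an edge toward the midpoint until it meets a candidate. The sections and the minimum capacities do not change. Each distance $d$ from a vertex to its sink becomes at most $(1+\varepsilon)d+\varepsilon t_0$. By Claim 1, the same assignment then has a curve $R'$ with $R'((1+\varepsilon)t+\varepsilon t_0)\le R(t)$. By Minkowski's inequality and (11), the cost grows by a factor of at most $1+2\varepsilon$.

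Apply Section 3.2 to every pair of candidates, and evaluate the two ends of $P$ by Claim 1(ii). Finally, choose an increasing sequence of at most $k$ candidates that minimizes the sum of these values, or their maximum if $p=\infty$. This is a path problem with a bounded number of links in an acyclic graph of polynomial size. The resulting plan has cost at most $(1+\varepsilon)(1+2\varepsilon)\,\mathsf{OPT}_p$, and rescaling $\varepsilon$ gives the following.

**Theorem 5.** *Fix $p\in\{1,2,\dots\}\cup\{\infty\}$. In the separate convention, with general capacities and with $k$ part of the input, a plan of $p$-cost at most $(1+\varepsilon)\,\mathsf{OPT}_p$ can be found in time polynomial in the input size and $1/\varepsilon$.*

## 4 Conclusion

We have shown that optimal evacuation paths in a dynamic path network may cross, and we have determined the price of forbidding this for every $\ell_p$ norm in the continuous model. Theorems 1 and 2 thus give the exact approximation ratios of the confluent algorithms of [2, 3, 7, 8] for the problem in which supplies are only required to be unsplit.

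We leave open whether the shared convention also admits a fully polynomial approximation scheme. Another open problem is to find the exact price when a fixed number of boundaries is allowed between consecutive sinks.
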